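\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Newton's method without smoothing \\ for isometric immersions of Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Newton's method, without smoothing, for the isometric immersion equation $du\cdot du=g$ near an analytic metric on a compact analytic manifold. The perturbations of the metric are small in the Denjoy--Carleman class of a log-convex sequence $M_s$, enlarged by factors of the form $\exp(c(s+1)^c)$. We prove that the method with Nash's right inverse, started at an analytic free immersion, stays near it and converges for all such perturbations if and only if $\sum 2^{-s}(\log M_s)^2<\infty$. We also find a threshold that belongs to the equation itself. A $C^2$ solution in some Euclidean space, which depends analytically on $g$ and whose value at each point is determined by the germ of $g$ there, exists if and only if $\sum 2^{-s}\log M_s<\infty$. In that case it is the limit of an alternating Newton's method. Finally, any given sequence of continuous local operators fails, for a generic smooth metric, to converge in $C^2$ to an isometric immersion.
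\end{abstract}

\section{Introduction}

On a finite dimensional Riemannian manifold, Newton's method needs very little regularity. Fernandes, Ferreira and Yuan \cite{FFY} proved that it converges superlinearly to a singularity of a vector field whose covariant derivative is continuous and invertible at that point, and they asked what happens in infinite dimension. For Banach manifolds there is now a theory of the same kind \cite{WeiglSchiela}. However, many manifolds of interest in geometry and optimization consist of smooth maps and carry only a weak Riemannian metric; see \cite{Schulz,ZPS}. On such a manifold each Newton step may use up derivatives. The classical example, which is among the motivations quoted in \cite{FFY}, is Nash's problem \cite{Nash1956}: given a metric $g$ on a compact manifold $S$, find $u:S\to\R^N$ such that
\begin{equation}\label{eq:problem}
du\cdot du=g .
\end{equation}

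Nash overcame the loss of derivatives by means of smoothing operators, and this device grew into the Nash--Moser theory \cite{Moser,Hamilton}. G\"unther \cite{Gunther} replaced smoothing by the inversion of an elliptic operator, and paradifferential calculus gives another substitute \cite{Hormander,AlazardShao}. All these tools are nonlocal. Gromov's version of Nash's theorem \cite[Section 2.3.2]{Gromov} reduces the range of dependence to a ball of any fixed positive radius. In contrast, Nash solves the \emph{linearized} equation by linear algebra at each point. Thus Newton's method itself is local: the value of an iterate at $x$ involves only derivatives of $g$ at $x$. For analytic data it is well known that shrinking complex domains can take the place of smoothing; see \cite{GarayStraten}. In Hamiltonian perturbation theory this approach has been extended \cite{BounemouraFejoz} to data whose derivatives of order $s$ are bounded by a sequence $M_s$ with $\log(M_{s+1}/M_s)=o(s)$. Two questions arise for \eqref{eq:problem}. For exactly which sequences $M_s$ does Newton's method converge? And when it fails, could some other local method succeed?

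In this paper we address both questions, in every dimension, for small perturbations of an analytic metric. The sequence $M_s$ is log-convex, and we allow the bounds on the perturbation to be multiplied by factors $\exp(c(s+1)^c)$, which do not affect the following two conditions:
\begin{align}
\sum_{s\ge0}2^{-s}(\log M_s)^2&<\infty,\label{eq:B2}\\
\sum_{s\ge0}2^{-s}\log M_s&<\infty.\label{eq:B1}
\end{align}
Theorem~\ref{th:newton} shows that Newton's method with Nash's right inverse, started at any analytic free immersion, stays near it and converges if and only if \eqref{eq:B2} holds. Our main result, Theorem~\ref{th:local}, does not refer to a particular iteration. It says that \eqref{eq:problem} has a $C^2$ solution in some $\R^N$ depending locally and analytically on $g$ if and only if \eqref{eq:B1} holds. This solution is produced by a Newton's method that corrects two free components of $u$ in turn. Hence no local analytic scheme, whatever its order, can solve \eqref{eq:problem} in a class where this method does not. For example, if $M_s=\exp(b^s-1)$, then the first threshold is $b<\sqrt2$ and the second is $b<2$. Theorem~\ref{th:generic} needs no analytic dependence: any given sequence of continuous local operators fails to converge in $C^2$ to a solution for a generic smooth metric. In this sense a nonlocal device such as Nash's smoothing cannot be avoided.

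To our knowledge these three results are new, but several of the tools are not. The right inverse is due to Nash, and the product and composition estimates are those of Nash--Moser theory. Sums such as \eqref{eq:B1} go back to Brjuno, and their use in quadratic recursions is developed in \cite{GarayStraten}. The gluing argument in Theorem~\ref{th:generic} is in the spirit of Slov\'ak's nonlinear Peetre theorem \cite{Slovak}. The main work lies in the two necessity proofs.

Section 2 fixes the notation and collects four elementary lemmas. Section 3 treats the convergence of Newton's method, and Section 4 treats arbitrary local methods. Section 5 contains some closing comments.

\section{Basic definitions and auxiliary results}

{\it Throughout the paper, $S$ is a compact real analytic manifold without boundary, of dimension $n\ge1$.}

We cover $S$ by finitely many closed cubes in analytic charts. For a map or tensor field $f$, we let $\|f\|_s$ be the largest modulus, over these cubes, of the partial derivatives of order at most $s$ of its components. We use the same notation for functions on one cube or on $\R$. After discarding superfluous cubes and changing the first chart affinely, we may assume that $[-3,3]^n$ lies in the first cube and meets no other cube.

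A nondecreasing sequence $C=(C_s)_{s\ge0}$ is called {\it mild} if $1\le C_s\le\exp(c(s+1)^c)$ for some $c$. Products and shifts of mild sequences are mild, and the norms of an analytic map are bounded by a mild sequence. A {\it weight} is a sequence $M=(M_s)_{s\ge0}$ with $M_0=1$ whose ratios $\lambda_s:=M_s/M_{s-1}$ satisfy
$$1=:\lambda_0\le\lambda_1\le\lambda_2\le\cdots.$$
For $\eps>0$, let $\B_\eps(CM)$ be the set of complex symmetric $2$-tensor fields $h$ on $S$ such that
$$\sup_{s}\frac{\|h\|_s}{C_sM_s}<\eps .$$
It is a ball in a complex Banach space. The factor $C$ absorbs the choice of charts and makes room for cutoff functions.

We will use Fa\`a di Bruno's formula in the following form. If $|\alpha|=m\ge1$, then $\partial^\alpha\Phi(f)$ is the sum of $D\Phi(f)[\partial^\alpha f]$ and at most $m^m$ terms $D^p\Phi(f)[\partial^{\alpha_1}f,\dots,\partial^{\alpha_p}f]$, where $2\le p\le m$, $\alpha_i\neq0$ and $\alpha_1+\dots+\alpha_p=\alpha$. The first lemma records that the usual tame estimates have mild constants.

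\begin{lemma}\label{le:tame}
Fix a closed cube, and let $\Phi$ be holomorphic near a compact set $\mathcal K$. There is a mild sequence $C$ such that, for smooth $f,\tilde f$ on the cube,
$$\|f\tilde f\|_s\le C_s(\|f\|_0\|\tilde f\|_s+\|f\|_s\|\tilde f\|_0),$$
and $\|\Phi(f)\|_s\le C_s(1+\|f\|_s)$ whenever $f$ takes its values in $\mathcal K$.
\end{lemma}
{\it Proof} Landau's inequality $\|f\|_1^2\le c\|f\|_0\|f\|_2$, applied to the derivatives of $f$, gives $\|f\|_j^2\le c\|f\|_{j-1}\|f\|_{j+1}$ with the same $c\geq1$. Thus $c^{j^2/2}\|f\|_j$ is log-convex, and
\begin{equation}\label{eq:interp}
\|f\|_j\le c^{js/2}\|f\|_0^{1-j/s}\|f\|_s^{j/s},\qquad 0\le j\le s .
\end{equation}
It remains to insert \eqref{eq:interp} in the formulas of Leibniz and Fa\`a di Bruno, and to use Cauchy's bound $|D^p\Phi|\le c^{p+1}p!$ on $\mathcal K$, with a larger $c$.
\qed

Fix a Gevrey function $\theta:\R\to[0,1]$ that is supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Then $\|\theta\|_s$ is mild. To a function $\phi$ on $\R$ we associate the tensor field
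$$[\phi]:=\phi(x_1)\,\theta(x_1/3)\cdots\theta(x_n/3)\,dx_1^2$$
in the first chart, extended by zero. The next lemma is a quantitative form of Borel's theorem.

\begin{lemma}\label{le:borel}
There is a mild sequence $C^*$ with the following property. Let $M$ be a weight and put $\psi_m(x):=\theta(2\lambda_mx)x^m/m!$. If $t\in\R$ and $|z_m|\le1$ for all $m$, then $\phi:=\sum_m M_mz_m\psi_m(\cdot-t)$ is smooth, $\phi^{(m)}(t)=M_mz_m$, and $\|[\phi]\|_s\le C^*_sM_s$.
\end{lemma}
{\it Proof} The $j$-th derivative of $\theta(y)y^m/m!$ is bounded by $2^j\|\theta\|_j$. Since the ratios are nondecreasing, $M_m\lambda_m^{j-m}\le M_j$ for all $j$ and $m$. By scaling,
$$M_m|\psi_m^{(j)}|\le 2^j\|\theta\|_jM_m(2\lambda_m)^{j-m}\le 2^{-m}4^j\|\theta\|_jM_j .$$
The claims follow by summing over $m$ and applying Leibniz's formula to $[\phi]$.
\qed

The square in \eqref{eq:B2} comes from the following equivalence.

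\begin{lemma}\label{le:sum}
Let $y_s\ge0$ be nondecreasing, let $\beta>0$, and put $G_k:=\max_{0\le i\le k}(y_{k+i}-\beta2^i)_+$. Then $\sum_k2^{-k}G_k<\infty$ if and only if $\sum_s2^{-s}y_s^2<\infty$.
\end{lemma}
{\it Proof} If $G_k>0$, let $s(k)=k+i$ be an index where the maximum is attained. For $s=s(k)$ we have $G_k\le y_s$ and $2^{-k}=2^{i-s}\le2^{-s}y_s/\beta$. A sum of distinct powers of $2$ is at most twice its largest term. Grouping the indices $k$ according to $s(k)$, we obtain $\sum2^{-k}G_k\le(2/\beta)\sum2^{-s}y_s^2$.

Conversely, assume that $\sum2^{-k}G_k<\infty$. The choice $i=k$ gives $y_{2k}=O(2^k)$. Increasing $\beta$ does not increase $G_k$, so we may assume that $y_s\le\beta2^{s/2}$ for all $s$. If $y_s\ge2\beta$, define the integer $i\geq0$ by $2\beta2^i\le y_s<4\beta2^i$, and put $k=k(s):=s-i$. Then $i\le k$, and
$$y_s\le2G_k,\qquad 2^{-s}y_s^2\le4\beta2^{-k}y_s .$$
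Different indices $s$ with the same $k$ have different $i$. Hence the sum of the corresponding $y_s$ is at most four times the largest one, and so at most $8G_k$. Therefore $\sum2^{-s}y_s^2\le8\beta^2+32\beta\sum2^{-k}G_k$.
\qed

The last lemma says that differentiating a small analytic function costs only a logarithm.

\begin{lemma}\label{le:markov}
Let $H$ be holomorphic near the disc $|\zeta|\le2$, with values in a Banach space, and let $\|H\|\le c$ on this disc. Then, for every integer $d\ge1$,
$$\sup_{[-1,1]}\|H'\|\le d^2\Big(\sup_{[-1,1]}\|H\|+4c\,2^{-d}\Big).$$
\end{lemma}
{\it Proof} Let $T$ be the Taylor polynomial of $H$ at $0$ of degree $d$. On $[-1,1]$ we have $\|H-T\|\le c2^{-d}$ and $\|H'-T'\|\le c(d+2)2^{-d}$. Markov's inequality, applied after composing with real linear functionals, gives $\sup\|T'\|\le d^2\sup\|T\|$ on $[-1,1]$. The result follows from these three bounds.
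\qed

\section{Convergence of Newton's method}

In this section we define two versions of Newton's method for \eqref{eq:problem}, prove that both converge, and show that the condition found for the first one is necessary.

For $u:S\to\R^N$, let $Ju(x)$ be the matrix whose rows are $\partial_iu(x)$ and $\partial_i\partial_ju(x)$, $i\le j$. The map $u$ is {\it free} if these rows are linearly independent at every point. Free maps form an open subset of $C^\infty(S,\R^N)$. This is a flat weak Riemannian manifold for the $L^2$ metric of a fixed volume density, with $\exp_uv=u+v$. For a symmetric tensor $h$, put
$$E(J)h:=J^T(JJ^T)^{-1}\big(0,\ (h_{ij}/2)_{i\le j}\big).$$
Thus $v=E(Ju)h$ is the unique vector in the span of the rows of $Ju$ such that
\begin{equation}\label{eq:nash}
v\cdot\partial_iu=0,\qquad v\cdot\partial_i\partial_ju=h_{ij}/2 .
\end{equation}
This description does not depend on the chart. Differentiating the first equation, we obtain $\partial_iu\cdot\partial_jv+\partial_ju\cdot\partial_iv=-h_{ij}$. Hence $-E(Ju)$ is a right inverse of the derivative of $u\mapsto du\cdot du$; it is the one used by Nash \cite{Nash1956}.

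{\it In this section $u_*$ is an analytic free map, $g_*:=du_*\cdot du_*$ and $g=g_*-h$.} The {\it standard Newton's method} is
\begin{equation}\label{eq:NM}
u_0=u_*,\qquad h_k=du_k\cdot du_k-g,\qquad v_k=E(Ju_k)h_k,\qquad u_{k+1}=u_k+v_k .
\end{equation}
If $u_*=(u_*^0,u_*^1)$ is a pair of maps, each of which is free, we can use another right inverse. The {\it alternating Newton's method} is \eqref{eq:NM} with the step replaced by
\begin{equation}\label{eq:ANM}
v_k=\big(E(Ju_k^0)h_k,\,0\big)\quad(k\text{ even}),\qquad v_k=\big(0,\,E(Ju_k^1)h_k\big)\quad(k\text{ odd}).
\end{equation}
Both methods solve the linearized equation exactly, so that
\begin{equation}\label{eq:error}
h_0=h,\qquad h_{k+1}=dv_k\cdot dv_k .
\end{equation}
We extend the dot product bilinearly to complex vectors. We fix $0<\delta<1$ so small that, for complex maps with $\|u-u_*\|_2\le\delta$, the matrices to which $E$ is applied stay in a compact set on which $JJ^T$ is invertible. Then $E$ is holomorphic near this set, and all the formulas above remain valid for complex data.

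\begin{lemma}\label{le:conv}
Let $M$ be a weight and let $C$ be mild. Assume \eqref{eq:B2} for the standard method, or \eqref{eq:B1} for the alternating method. Then there are constants $K$ and $D_s$ such that, for all small $\eps>0$ and all $h\in\B_\eps(CM)$, the sequence $\{u_k\}$ is well defined and converges to a smooth solution $u$ of \eqref{eq:problem}, with
\begin{equation}\label{eq:rate}
\|u_k-u\|_s\le D_s(K\eps)^{2^k},\qquad k,s=0,1,\ldots.
\end{equation}
\end{lemma}
{\it Proof} Put $p_k(s):=\|v_k\|_{s+1}$ and $q_k(s):=1+\sum_{j\le k}p_j(s)$, with $q_{-1}=1$. By Lemma~\ref{le:tame}, \eqref{eq:error} and the analyticity of $u_*$, there is a mild sequence $C'$ such that $p_0(s)\le\eps C'_sM_{s+1}$ and, as long as $\|u_{k+1}-u_*\|_2\le\delta$,
\begin{equation}\label{eq:rec}
p_{k+1}(s)\le C'_s\,p_k(0)\big[p_k(s+1)+p_k(0)\,q_k(s+2)\big].
\end{equation}
For the alternating method, \eqref{eq:rec} holds with $q_{k-1}$ in place of $q_k$, because $v_k$ does not change the component used in step $k+1$.

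Define $W_0(s):=C'_sM_{s+1}$ and
$$
W_{k+1}(s):=\begin{cases}3C'_s\max\{W_k(s+1),\,e^{-2^k}W_k(s+2)\}&\text{(standard)},\\[2pt] 3C'_sW_k(s+1)&\text{(alternating)}.\end{cases}
$$
These numbers are at least $1$ and nondecreasing in $s$. When the first recursion is unfolded, using the second entry of the maximum $i$ times produces a factor at most $e^{1-2^i}$. Consequently, $\log W_k(s)-(k+1)\log(3C'_{s+2k})$ is at most
$$1+\max_{0\le i\le k}(\log M_{s+1+k+i}-2^i)\quad\text{(standard)},\qquad\log M_{s+1+k}\quad\text{(alternating)}.$$
Conditions \eqref{eq:B2} and \eqref{eq:B1} are invariant under shifts of the index. Using Lemma~\ref{le:sum} in the standard case, we conclude in both cases that
\begin{equation}\label{eq:Wsum}
\sum_k2^{-k}\log W_k(s)<\infty,\qquad s=0,1,\ldots.
\end{equation}
Let $\eps_0:=\eps$ and $\eps_{k+1}:=(\eps_kW_k(0))^2$. Then $2^{-k}\log\eps_k=\log\eps+\sum_{j<k}2^{-j}\log W_j(0)$, so $\eps_k\le(K_0\eps)^{2^k}$ with $K_0$ independent of $\eps$. By \eqref{eq:Wsum} we also have $W_k(s)\le D'_s2^{2^k}$ for some $D'_s$. Take $\eps$ so small that $K_0\eps\le1/4$ and $\sum_k\eps_kW_k(1)\le\delta$. In particular $\eps_k\le e^{-2^k}$.

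Let $\ell=2$ for the standard method and $\ell=1$ for the alternating one. We claim that
\begin{equation}\label{eq:ind}
p_k(s)\le\eps_kW_k(s),\qquad q_{k-1}(s+\ell)\le W_k(s),\qquad s=0,1,\ldots.
\end{equation}
This is true for $k=0$. If it is true up to $k$, then $\|u_{k+1}-u_*\|_2\le\delta$, so the next step is defined. Moreover,
$$q_k(s+\ell)\le W_k(s)+\eps_kW_k(s+\ell)\le\frac{2W_{k+1}(s)}{3C'_s}.$$
The right-hand side bounds the factor $q$ in \eqref{eq:rec} for both methods, since in the alternating case $q_{k-1}(s+2)\le W_k(s+1)$. Therefore
$$p_{k+1}(s)\le C'_s\,\eps_{k+1}\Big[W_k(s+1)+\frac{2W_{k+1}(s)}{3C'_s}\Big]\le\eps_{k+1}W_{k+1}(s),$$
and \eqref{eq:ind} is proved. It gives $\|v_k\|_{s+1}\le D'_s(2K_0\eps)^{2^k}$. Summation yields \eqref{eq:rate} with $K=2K_0$, and \eqref{eq:error} shows that the limit solves \eqref{eq:problem}.
\qed

In \eqref{eq:rec} a step may lose one derivative, or it may lose two at the price of an extra small factor. The next lemma shows that, for suitable data, the standard method always suffers the worse of these two effects. The difficulty is that they can cancel each other. We prevent this by choosing the signs of the Taylor coefficients of $h$ one after another.

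\begin{lemma}\label{le:nec}
There is a mild sequence $C$ with the following property. Let $M$ be a weight and $\eps>0$. If, for every real $h\in\B_{2\eps}(CM)$, the standard method is well defined and $\|u_k-u_*\|_3\le\delta$ for all $k$, then \eqref{eq:B2} holds.
\end{lemma}
{\it Proof} In this proof $c$, and the constants in $O(\cdot)$, depend only on $u_*$ and $\delta$. We choose $K$ large compared with these constants, and then $L$ large compared with $K$. Put $\kappa_k:=K^{k+1}$ and $\gamma_j:=e^{-Lj^2}$. For large $L$,
\begin{equation}\label{eq:const}
c\,\kappa_k^{20}\gamma_{k+1}\le1,\qquad \kappa_k\,(cm^2\kappa_k^3)^m\gamma_{k+m}\le1,\qquad k\ge0,\ m\ge1 .
\end{equation}
Let $C_s:=C^*_se^{2Ls^4}$ and $a_0(m):=\eps e^{2Lm^4}M_m$. Apply Lemma~\ref{le:borel} to the weight $e^{2Lm^4}M_m$. For every sequence of signs $\sigma_m=\pm1$ we obtain a real tensor $h=[\phi]\in\B_{2\eps}(CM)$ with $\phi^{(m)}(0)=\sigma_ma_0(m)$.

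{\it Step 1: the induction hypothesis.} All derivatives below are evaluated at $x=0$. We call $\partial^\alpha$ {\it mixed} if it is not a power of $\partial_1$. Put
$$\omega_k:=E(Ju_k)\,dx_1^2,\qquad \nu_k:=\frac{\omega_k}{|\omega_k|},\qquad w_k(m):=\nu_k\cdot\partial_1^mv_k,\qquad\eta_k:=|\partial_1v_k| .$$
By \eqref{eq:nash}, $c^{-1}\le|\omega_k|\le c$. By \eqref{eq:NM} and \eqref{eq:error}, both $w_k(m)$ and the derivatives of $v_k$ of order $m$ depend only on the signs $\sigma_s$ with $s\le m+2k$.

We construct positive sequences $a_k$ and integers $n_k\ge2$, and at stage $k$ we fix the signs $\sigma_s$ with $s<n_k+2k$. In particular, this fixes $\eta_k$. Write $\mu_k(0):=1$ and $\mu_k(m):=a_k(m)/a_k(m-1)$. We require that, for every choice of the remaining signs and all $m=|\alpha|\ge1$:
\begin{itemize}
\item[(a)] $\mu_k(m-1)\le\gamma_{k+m}^2\,\mu_k(m)$;
\item[(b)] $\kappa_k^{-1}a_k(m)\le|w_k(m)|\le|\partial_1^mv_k|\le\kappa_ka_k(m)$, and $|\partial^\alpha v_k|\le\kappa_k\gamma_{k+m}a_k(m)$ if $\partial^\alpha$ is mixed;
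\item[(c)] $|\partial^\alpha Ju_k|\le\kappa_k^3\,a_k(m)/a_k(0)$;
\item[(d)] $|\partial_1v_k-w_k(1)\nu_k|\le\kappa_k^{-5}\eta_k$;
\item[(e)] $w_k(m)$ has the sign $(-1)^k\sigma_{m+2k}$ if $m\ge n_k$, and $\eta_k\mu_k(m)<\kappa_k^{-3}$ if $m<n_k$.
\end{itemize}
From now on we omit the index $k$, we write $+$ for the index $k+1$, and we put $\gamma:=\gamma_{k+1}$. The hypothesis of the lemma gives $|\partial_1^3v|\le c$, so (b) implies $a(3)\le c\kappa$. By (a), $a(2)\le c\kappa\gamma^2$ and $\eta\mu(3)\le\kappa a(3)/\mu(2)\le c\kappa^2\gamma^2$. Also $|Jv|\le c\kappa a(2)$ and $|\nu_+-\nu|\le c|Jv|$. Hence (a) and (b) imply
\begin{equation}\label{eq:small}
\max\{a(2),\ \eta\mu(3),\ |\nu_+-\nu|\}\le\gamma,\qquad |\partial_iv|\le\kappa^2\gamma\eta\quad(i\ge2).
\end{equation}

For $k=0$ take $n_0=2$ and $\sigma_0=\sigma_1=1$. Near the origin, $v_0$ is the product of $\phi(x_1)$ and the analytic map $E(Ju_*)dx_1^2$. In Leibniz's formula for $\partial^\alpha v_0$, the term $\sigma_ma_0(m)\omega_0$ occurs exactly when $\partial^\alpha=\partial_1^m$. The other terms add up to at most $(cm)^ma_0(m-1)\le\gamma_ma_0(m)$. This gives (b), (d) and the first half of (e). Properties (a) and (c) follow from the factor $e^{2Lm^4}$, and the second half of (e) follows from \eqref{eq:small}.

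{\it Step 2: the next comparison sequence.} Assume (a)--(e) at stage $k$, and define
\begin{equation}\label{eq:aplus}
a_+(m):=\max\{\eta\,a(m+1),\ \eta^2a(m+2)\},\qquad m\ge0 .
\end{equation}
By \eqref{eq:small}, $a_+(0)=\eta a(1)$ and $a_+(1)=\eta a(2)$. For $m\ge1$,
\begin{equation}\label{eq:muplus}
\mu_+(m)=\min\{\mu(m+1),1/\eta\}\,\max\{1,\eta\mu(m+2)\}\le\mu(m+2).
\end{equation}
We have $\mu_+(1)=\mu(2)$. Let $m\ge2$. If $\eta\mu(m+1)\le1$, then $\mu_+(m-1)=\mu(m)$ and $\mu_+(m)\ge\mu(m+1)$. Otherwise $\mu_+(m-1)\le\mu(m+1)$ and $\mu_+(m)=\mu(m+2)$. Thus (a) holds at stage $k+1$.

Put $b(m):=a_+(m)/a_+(0)$. This sequence is log-convex, $b(0)=1$ and $b(m)\ge a(m+1)/a(1)$. It follows from (a) and (b) that, for $m\ge1$,
$$\kappa^{-1}a_+(m)\le\eta^2b(m)\le\kappa a_+(m),\qquad \frac{a(m)}{a(0)}\le\gamma_{k+m+1}^2b(m).$$
Moreover, if $m=m_1+\dots+m_p$ with $p\ge2$ and all $m_i\ge1$, then
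\begin{equation}\label{eq:prod}
b(m_1)\cdots b(m_p)\le b(1)b(m-1)\le\gamma_{k+m+1}^2b(m).
\end{equation}

{\it Step 3: upper bounds.} We have $v_+=\eta^2\Phi(dv/\eta,\,Ju+Jv)$, where $\Phi(A,J):=E(J)(A\cdot A)$. At the origin the arguments of $\Phi$ lie in a fixed compact set, on which $|D^p\Phi|\le c^pp!$ for $p\geq1$. For $m=|\alpha|\ge1$, (b) and (c) give
$$|\partial^\alpha dv/\eta|+|\partial^\alpha Jv|\le c\kappa\eta^{-2}a_+(m)\le c\kappa^2b(m),\qquad|\partial^\alpha Ju|\le\kappa^3\gamma_{k+m+1}^2b(m).$$
The sum of these bounds is at most $\kappa^3b(m)$, which proves (c) at stage $k+1$. By Fa\`a di Bruno's formula, \eqref{eq:prod} and \eqref{eq:const},
\begin{equation}\label{eq:lin}
\partial^\alpha v_+=\eta\,\Phi_A[\partial^\alpha dv]+\eta^2\,\Phi_J[\partial^\alpha Jv]+R_\alpha ,
\end{equation}
where $\Phi_A$ and $\Phi_J$ are the partial derivatives of $\Phi$, and
$$|R_\alpha|\le(cm^2\kappa^3)^m\gamma_{k+m+1}^2\,\eta^2b(m)\le\gamma_{k+m+1}a_+(m).$$
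The right-hand side of \eqref{eq:lin} is $O(\kappa a_+(m))$, and the mixed derivatives of $v$ contribute only $O(\kappa\gamma_{k+m+1}a_+(m))$ to it. If $\partial^\alpha$ is mixed, then only mixed derivatives occur in the two linear terms. Since $\kappa_+=K\kappa$, the upper bounds in (b) hold at stage $k+1$.

{\it Step 4: the two main terms.} Let $\partial^\alpha=\partial_1^m$, $z:=\partial_1^{m+1}v$ and $z':=\partial_1^{m+2}v$. Apart from the mixed derivatives, there are three contributions to the linear terms in \eqref{eq:lin}. By \eqref{eq:small}, the contribution of $z$ through $\Phi_A$ is $2(z\cdot\partial_1v)\omega_++O(\kappa^2\gamma\eta|z|)$. Its contribution through $\Phi_J$ is $O(\eta^2|z|)=O(\gamma\eta|z|)$. Let $Y$ be the contribution of $z'$, so that $|Y|\le c\eta^2|z'|$. Then
\begin{equation}\label{eq:vec}
\partial_1^mv_+=2(z\cdot\partial_1v)\,\omega_++Y+O(\kappa^3\gamma\,a_+(m)).
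\end{equation}
The vector $Y$ is the variation of $E(J)h_+$ at $J=Ju_+$ when the row $\partial_1^2u_+$ varies in the direction $z'$. Differentiating \eqref{eq:nash}, we find that $Y+2(z'\cdot v_+)\omega_+$ is orthogonal to all rows of $Ju_+$, and hence to $\nu_+$. Also $v_+=\eta^2(\omega_++O(\kappa^2\gamma))$. Taking the product of \eqref{eq:vec} with $\nu_+$, and using (d) and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:scalar}
w_+(m)=T_1+T_2+O(\kappa^{-4}a_+(m)),
\end{equation}
where
$$T_1:=2|\omega_+|\,w(1)\,w(m+1),\qquad T_2:=-2|\omega_+|^2\eta^2\,w(m+2).$$
By (b) and (d), $|T_1|$ and $|T_2|$ lie within a factor $c\kappa$ of $\eta a(m+1)$ and $\eta^2a(m+2)$, respectively. Therefore $|T_1|\ge2|T_2|$ if $\eta\mu(m+2)<\kappa^{-3}$, and $|T_2|\ge2|T_1|$ if $\eta\mu(m+2)>\kappa^3$.

{\it Step 5: the choice of signs.} Let $r$ be the least integer with $\eta\mu(r)>\kappa^3$. By \eqref{eq:small} and (e), $r\ge\max\{4,n_k\}$. By (a), $\eta\mu(r-2)<\kappa^{-3}$. Hence one of the two cases at the end of Step 4 applies unless
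$$m=r-3\qquad\text{and}\qquad\eta\mu(r-1)\ge\kappa^{-3}.$$
In this exceptional case (e) gives $r-1\ge n_k$. Thus the sign $\sigma_{r-1+2k}$ is still free, and it determines the sign of $T_2$. The sign of $T_1$ depends only on the $\sigma_s$ with $s\le r-2+2k$. We now fix all the free signs $\sigma_s$ with $s<r+2k$. We do this arbitrarily, except that in the exceptional case the last one is chosen so that $T_1T_2>0$ for $m=r-3$. Put $n_{k+1}:=r-2$.

For all $m\ge1$ we then have $|T_1+T_2|\ge(c\kappa)^{-1}a_+(m)$, and \eqref{eq:scalar} gives the lower bound in (b) at stage $k+1$. For $m\ge r-2$ the term $T_2$ dominates, which gives the first half of (e). For $m<r-2$, \eqref{eq:muplus} gives $\mu_+(m)\le\kappa^3/\eta$, while $\eta_+\le\kappa_+\eta a(2)\le\kappa_+\gamma\eta$. The second half of (e) follows. Finally, for $m=1$ we have $|Y|\le c\kappa\,\eta\mu(3)\,a_+(1)$. By \eqref{eq:vec}, the component of $\partial_1v_+$ orthogonal to $\nu_+$ is at most $c\kappa^3\gamma\kappa_+\eta_+\le\kappa_+^{-5}\eta_+$. This is (d), and the induction is complete.

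{\it Step 6: conclusion.} We have $0<\eta_k<1$ and, by (a) and (b),
$$\eta_{k+1}\ge\kappa_{k+1}^{-1}\eta_ka_k(2)\ge(\kappa_{k+1}\kappa_k)^{-1}\mu_k(2)\,\eta_k^2\ge\eta_k^2 .$$
Put $\beta:=-\log\eta_0$ and $\Pi_k:=\eta_0\cdots\eta_{k-1}$, with $\Pi_0=1$. Then $e^{-\beta2^k}\le\Pi_k\le1$. Using the second entry of \eqref{eq:aplus} in the first $i$ steps and the first entry afterwards, we obtain
$$a_k(1)\ge\Pi_k\Pi_i\,a_0(1+k+i)\ge\eps\,\Pi_k\Pi_iM_{k+i},\qquad0\le i\le k .$$
Let $G_k$ be as in Lemma~\ref{le:sum}, with $y_s=\log M_s$. Then $a_k(1)\ge\eps\Pi_ke^{G_k}$, and so $\Pi_{k+1}\ge\eps\kappa_k^{-1}\Pi_k^2e^{G_k}$. Taking logarithms, multiplying by $2^{-k}$ and summing, we find
$$\sum_k2^{-k}G_k\le\sum_k2^{-k}\log(\kappa_k/\eps)<\infty .$$
Lemma~\ref{le:sum} now gives \eqref{eq:B2}.
\qed

The two lemmas together determine the exact range of the standard method.

\begin{theorem}\label{th:newton}
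Let $u_*:S\to\R^N$ be an analytic free map and let $M$ be a weight. For the standard Newton's method \eqref{eq:NM} with $g=g_*-h$, the following are equivalent:
\begin{itemize}
\item[i)] $\sum_s2^{-s}(\log M_s)^2<\infty$;
\item[ii)] for every mild $C$ there are constants $K$ and $D_s$ such that, for all small $\eps>0$ and all $h\in\B_\eps(CM)$, the sequence $\{u_k\}$ is well defined and converges to a smooth solution of \eqref{eq:problem} at the rate \eqref{eq:rate};
\item[iii)] for every mild $C$ there is $\eps>0$ such that, for all real $h\in\B_\eps(CM)$, the sequence $\{u_k\}$ is well defined and $\|u_k-u_*\|_3\le\delta$ for all $k$.
\end{itemize}
\end{theorem}
{\it Proof} By Lemma~\ref{le:conv}, i) implies ii). Since $u_0=u_*$, \eqref{eq:rate} gives $\|u_k-u_*\|_3\le2D_3K\eps$ for small $\eps$, so ii) implies iii). By Lemma~\ref{le:nec}, iii) implies i).
\qed

\section{Optimality of Newton's method among local methods}

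The previous section shows that a change of right inverse can move the threshold from \eqref{eq:B2} to \eqref{eq:B1}. One might hope to move it further by using more components, more derivatives in each step, or methods of higher order. In this section we show that no local analytic method does so.

An operator $U$, which assigns maps on $S$ to tensor fields on $S$, is {\it local} if $U(h)=U(\tilde h)$ on every open set on which $h=\tilde h$. Nonlinear differential operators of any order are local, and so are their pointwise limits. Let $g_*$ be an analytic Riemannian metric on $S$. An {\it analytic local solver} on $\B_\eps(CM)$ is a local operator
$$U:\B_\eps(CM)\to C^2(S,\mathbb{C}^N)$$
that is bounded and holomorphic, takes real tensors to real maps, and satisfies
$$dU(h)\cdot dU(h)=g_*-h .$$
We do not assume that $U(0)$ is free, nor that $U$ comes from an iteration.

The idea of the next lemma is as follows. If $U(h)$ depends on the derivative of $h$ of order $m-1$, then $dU(h)$ depends linearly on the derivative of order $m$. The square of this term has a sign, and it can be compensated only by a dependence of $U(h)$ itself on the derivative of order $m$. Thus the sensitivities of any solver decay at most quadratically, as the steps of Newton's method do.

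\begin{lemma}\label{le:barrier}
Let $M$ be a weight and let $C^*$ be given by Lemma~\ref{le:borel}. If there is an analytic local solver on $\B_{4\eps}(C^*M)$ for some $\eps>0$ and some $N$, then \eqref{eq:B1} holds.
\end{lemma}
{\it Proof} In this proof $c$ denotes constants that do not depend on $m$.

{\it Step 1: the solver as a function of jets.} For $|t|<1$ and $z=(z_0,\dots,z_m)\in\mathbb{C}^{m+1}$ with all $|z_s|<4$, put
$$\phi_{t,z}:=\eps\sum_{s\le m}M_sz_s\psi_s(\cdot-t),\qquad F(t,z):=U([\phi_{t,z}])(t,0,\dots,0).$$
By Lemma~\ref{le:borel}, $F$ is well defined. It does not change if zeros are appended to $z$. Write $\partial_s:=\partial/\partial z_s$ and
$$Z:=\sum_{s<m}\lambda_{s+1}z_{s+1}\partial_s,\qquad D:=\partial_t+Z .$$
Near $t_0$, the function $\phi_{t_0,z}$ is the polynomial whose derivatives at $t_0$ are $\eps M_sz_s$. Let $z(t)$ be the integral curve of the linear vector field $Z$ with $z(t_0)=z$. For $t$ near $t_0$, the functions $\phi_{t_0,z}$ and $\phi_{t,z(t)}$ agree near $t$. By locality,
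$$F(t,z(t))=U([\phi_{t_0,z}])(t,0,\dots,0).$$
The right-hand side is holomorphic in $z$, with values in the $C^2$ functions of $t$. Hence all the derivatives $\partial_t^j\partial_z^\alpha F$ with $j\le2$ exist and are continuous. Moreover, $P:=DF$ and $DP$ are values of the first and second $x_1$-derivatives of $U([\phi_{t,z}])$. Consequently
\begin{equation}\label{eq:FP}
|F|+|P|+|DP|\le c,\qquad P\cdot P=(g_*)_{11}(t,0,\dots,0)-\eps z_0 .
\end{equation}
By Cauchy's inequalities, the partial $z$-derivatives of $F$ and $P$ of order at most three are bounded by $c$ when all $|z_s|\le3$.

Let $m\ge1$. Since $\partial_mD=D\partial_m+\lambda_m\partial_{m-1}$, we have
\begin{equation}\label{eq:comm}
\partial_mP=D\partial_mF+\lambda_m\partial_{m-1}F .
\end{equation}
Differentiating the identity in \eqref{eq:FP} twice with respect to $z_m$, we obtain, for real $z$,
\begin{equation}\label{eq:square}
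|\partial_mP|^2=-P\cdot\partial_m^2P=-P\cdot\big(D\partial_m^2F+2\lambda_m\partial_{m-1}\partial_mF\big).
\end{equation}

{\it Step 2: the sensitivities.} For $m\ge0$ let $I_m:=\{t:|t|\le1-2^{-m-1}\}$ and
$$A_m:=\sup_{z\in[-1,1]^{m+1}}\|\partial_mF(\cdot,z)\|_{L^2(I_m)} .$$
These numbers are bounded. We have $A_0>0$, since otherwise $F(t,z_0)$ and $P=\partial_tF$ would be independent of $z_0\in[-1,1]$ for $t\in I_0$, contrary to \eqref{eq:FP}. Let $\bar A_m$ be the same supremum taken over $\partial_mF$ and all its partial $z$-derivatives of order at most two. Two applications of Lemma~\ref{le:markov}, each in one variable, give
\begin{equation}\label{eq:Abar}
\bar A_m\le c\,d^4(A_m+2^{-d}),\qquad d=1,2,\ldots.
\end{equation}

{\it Step 3: the basic inequality.} Let $m\ge1$. When $z_m=0$ and all $|z_s|\le2$, the field $Z$ has at most $m$ terms, with coefficients at most $2\lambda_{m-1}$. There $\partial_tF=P-ZF$ and $\partial_tP=DP-ZP$ are bounded by $cm\lambda_{m-1}$. Now fix $z\in[-1,1]^m\times\{0\}$ and put $f:=\partial_{m-1}F(\cdot,z)$. By Cauchy's inequality, $|f|\le c$ and $|\partial_tf|\le cm\lambda_{m-1}$.

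Choose a smooth function $\chi(t)\in[0,1]$ that is supported in $I_m$, is equal to $1$ on $I_{m-1}$, and satisfies $|\chi'|\le c2^m$. Multiplying \eqref{eq:square} by $\chi^2$ and integrating by parts in $t$, we obtain
$$
\int\chi^2|\partial_mP|^2=\int\partial_t(\chi^2P)\cdot\partial_m^2F-\int\chi^2P\cdot\big(Z\partial_m^2F+2\lambda_m\partial_{m-1}\partial_mF\big)\le c\,2^m\lambda_m\bar A_m .
$$
In the same way, multiplying \eqref{eq:comm} by $\chi^2f$, we obtain
\begin{align*}
\lambda_m\int\chi^2|f|^2&=\int\chi^2f\cdot\partial_mP+\int\partial_t(\chi^2f)\cdot\partial_mF-\int\chi^2f\cdot Z\partial_mF\\
&\le\frac{\lambda_m}2\int\chi^2|f|^2+\frac1{2\lambda_m}\int\chi^2|\partial_mP|^2+c\,2^m\lambda_{m-1}\bar A_m .
\end{align*}
We combine these two inequalities and take the supremum over $z$. The result is
\begin{equation}\label{eq:basic}
\frac{\lambda_m}{\lambda_{m-1}}\,A_{m-1}^2\le c\,2^m\bar A_m .
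\end{equation}

{\it Step 4: conclusion.} If $A_m=0$, then \eqref{eq:Abar} and \eqref{eq:basic} give $A_{m-1}=0$. Hence all the $A_m$ are positive. Put $\ell_m:=\log(c_0/A_m)$, where $c_0$ is so large that $\ell_m\ge1$ for all $m$, and put $\rho_m:=\log(\lambda_m/\lambda_{m-1})\ge0$. The choice $d=\lceil2\ell_m\rceil$ in \eqref{eq:Abar} gives $\bar A_m\le c\,\ell_m^4A_m$. Then \eqref{eq:basic} becomes
$$\rho_m+\ell_m\le2\ell_{m-1}+4\log\ell_m+cm .$$
Since $4\log\ell_m\le\ell_m/2+c$, we first obtain $\ell_m\le4\ell_{m-1}+cm$, and so $\log\ell_m\le cm$. Therefore $\rho_m+\ell_m\le2\ell_{m-1}+cm$. Multiplying by $2^{-m}$ and summing, we find $\sum_{m\ge1}2^{-m}\rho_m<\infty$. Finally, $\log M_s=\sum_{m=1}^s(s-m+1)\rho_m$, so that
$$\sum_s2^{-s}\log M_s=4\sum_{m\ge1}2^{-m}\rho_m<\infty ,$$
which is \eqref{eq:B1}.
\qed

For the converse we need a starting point. We use the analytic embedding theorem \cite{Nash1966,GreeneJacobowitz}: every compact real analytic Riemannian manifold has an analytic isometric embedding in some Euclidean space. We can now prove the main result.

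\begin{theorem}\label{th:local}
Let $g_*$ be an analytic Riemannian metric on $S$ and let $M$ be a weight. The following are equivalent:
\begin{itemize}
\item[i)] $\sum_s2^{-s}\log M_s<\infty$;
\item[ii)] for every mild $C$ there are $N$, $\eps>0$ and an analytic local solver $U:\B_\eps(CM)\to C^2(S,\mathbb{C}^N)$.
\end{itemize}
If i) holds, then $U(h)$ can be taken to be the limit of the alternating Newton's method \eqref{eq:ANM}, started at any analytic isometric immersion of $(S,g_*)$ that is a pair of free maps. In this case $U(h)$ is smooth, and the method converges at the rate \eqref{eq:rate}.
\end{theorem}
{\it Proof} By Lemma~\ref{le:barrier}, ii) implies i). Assume i). We first check that a starting point exists. Let $f$ be an analytic embedding of $S$. The map $\hat f$ formed by the components $f_a$ and the products $f_af_b$ is free. For small $\tau>0$, the tensor $g_*-\tau^2d\hat f\cdot d\hat f$ is an analytic metric, so it is induced by an analytic map $\tilde f$. Then $w:=(\tau\hat f,\tilde f)$ is free and induces $g_*$, and we may take $u_*=(w,w)/\sqrt2$.

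Now let $u_*$ be any starting point as in the statement. By Lemma~\ref{le:conv}, for small $\eps$ the alternating method converges in every $C^s$ norm, uniformly and boundedly on $\B_\eps(CM)$, to a solution $U(h)$. In each chart, the map $h\mapsto u_k$ is obtained by finitely many differentiations, sums, products and divisions by nonvanishing functions. Hence it is local, it is holomorphic with values in $C^2$, and it is real for real $h$. The uniform limit $U$ inherits these properties.
\qed

\begin{remark}\label{re:smooth}
The base $2$ in \eqref{eq:B1} does not depend on analyticity. Suppose that a local solution operator is defined only on the real tensors in $\B_{4\eps}(C^*M)$, and that, as a map into $C^2$, it is bounded and has bounded derivatives of every order. Then the bounds obtained above from Cauchy's inequalities hold for real $z$ by assumption, so \eqref{eq:basic} remains valid. In place of \eqref{eq:Abar}, the proof of \eqref{eq:interp}, for $L^2$-valued functions of two variables, gives $\bar A_m\le c_\tau A_m^{1-\tau}$ for every $0<\tau<1$. Thus $\rho_m+(1-\tau)\ell_m\le2\ell_{m-1}+c_\tau m$, and therefore $\log M_s=O(b^s)$ for every $b>2$.
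\end{remark}

We finish with arbitrary smooth metrics, for which continuity of the individual steps is the only regularity that we need. The space of smooth Riemannian metrics on $S$ carries the $C^\infty$ topology.

\begin{theorem}\label{th:generic}
For $k=0,1,\ldots$, let $U_k$ be a continuous local operator from an open set of smooth metrics on $S$ to $C^2(S,\R^N)$. Consider the set of metrics $g$ such that all the $U_k(g)$ are defined and converge in $C^2$ to a solution of \eqref{eq:problem}. This set is meagre. In particular, for a generic smooth metric, each of the sequences \eqref{eq:NM} and \eqref{eq:ANM} is undefined or has no limit in $C^2$.
\end{theorem}
{\it Proof} Denote the limit by $u_g$. The operator $g\mapsto u_g$ is local. Let $\mathcal G_j$ be the part of the set under consideration on which $\|u_g\|_2\le j$; it is a Borel set. Suppose that some $\mathcal G_j$ is not meagre. Then there is an open set $\mathcal O=\{g:\|g-g_0\|_r<2\eps\}$, with $r\ge1$, such that $\mathcal O\setminus\mathcal G_j$ is meagre.

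Let $\mathcal H$ be the countable ring generated by the polynomials with rational coefficients and the functions $\theta((\cdot-q)/\tau)$ with rational $q$ and $\tau>0$. The union of the translates $(\mathcal O\setminus\mathcal G_j)-[\phi]$, $\phi\in\mathcal H$, is meagre. Choose $g_1$ outside this union, with $\|g_1-g_0\|_r<\eps$. Then $g_1+[\phi]\in\mathcal G_j$ whenever $\phi\in\mathcal H$ and $\|[\phi]\|_r<\eps$. For such $\phi$ put $w_\phi(t):=u_{g_1+[\phi]}(t,0,\dots,0)$. These curves are uniformly bounded in $C^2$.

Let $\mathcal P$ be the set of real polynomials of degree at most $r$ whose coefficients are smaller than $\eps_1$ in modulus. Take $\phi,\psi\in\mathcal P$ with rational coefficients, $|t|\le1$, and a rational $0<\tau<1/4$. Assume that $|\phi^{(i)}(t)-\psi^{(i)}(t)|\le\eps_1\tau^r$ for all $i<r$. Choose a rational $q$ with $|q-t|<\tau/2$, and put
$$\zeta:=\phi+\theta((\cdot-q)/\tau)\,(\psi-\phi)\in\mathcal H .$$
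On the support of the cutoff, Taylor's formula gives $|(\psi-\phi)^{(i)}|\le c\eps_1\tau^{r-i}$ for $i\le r$. Hence $\|[\zeta]\|_r\le c\eps_1<\eps$, if $\eps_1$ is fixed small enough. We have $\zeta=\psi$ near $t$ and $\zeta=\phi$ near $t+2\tau$. Locality and the $C^2$ bound now give
\begin{equation}\label{eq:glue}
|w_\phi(t)-w_\psi(t)|+|w_\phi'(t)-w_\psi'(t)|\le c\tau .
\end{equation}

By \eqref{eq:glue} and the $C^2$ bound, $w_\phi(t)$ and $w'_\phi(t)$ extend from rational polynomials to continuous functions $F$ and $P$ on $[-1,1]\times\mathcal P$. We write them in the coordinates $t$ and $z_i=\phi^{(i)}(t)$, $0\le i\le r$, on a small box around the origin. By \eqref{eq:glue}, $F$ does not depend on $z_r$. Passing to the limit from rational polynomials, we also have
$$\Big(\partial_t+\sum_{i<r}z_{i+1}\partial_{z_i}\Big)F=P,\qquad|P|^2=(g_1)_{11}(t,0,\dots,0)+z_0,$$
where the first identity holds in the sense of distributions. Suppose that $F$ does not depend on $z_{i+1}$, where $0\le i<r$. Then $\partial_{z_{i+1}}P=\partial_{z_i}F$ and $\partial_{z_{i+1}}^2P=0$. Thus $P$ is an affine function of $z_{i+1}$ with constant length. It is therefore independent of $z_{i+1}$, and $F$ is independent of $z_i$. By descending induction, $F$ depends only on $t$. Then so does $P$, which contradicts the formula for $|P|^2$. Hence every $\mathcal G_j$ is meagre.

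The iterates of \eqref{eq:NM} and \eqref{eq:ANM} are continuous local operators on open sets of metrics. By \eqref{eq:error}, any $C^2$ limit of either sequence solves \eqref{eq:problem}. This proves the last assertion.
\qed

\section{Final Remarks}

In finite dimension, continuity of the covariant derivative at a nonsingular zero is enough for Newton's method. On the manifold of free immersions, even smoothness of the data is not enough. Near an analytic metric, the standard method needs exactly \eqref{eq:B2}. The alternating method works under \eqref{eq:B1}, and no analytic local solver goes further.

Some limits of these results should be kept in mind. When \eqref{eq:B2} fails, Theorem~\ref{th:newton} provides arbitrarily small data for which the standard sequence breaks down or leaves a fixed $C^3$ neighborhood of $u_*$; it does not describe the sequence afterwards. The threshold \eqref{eq:B1} is attained by starting from a pair of free maps, and we do not know whether it can be attained from every analytic free map. Finally, for solvers that are smooth but not analytic in $g$, Remark~\ref{re:smooth} gives the critical base but not the summability condition. Whether \eqref{eq:B1} is necessary for every local solver that is bounded in $C^2$ remains open.

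\end{document}
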